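# On the Threshold of (In)feasibility for Universal ML Backdoor Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal (adversary-unaware) backdoor detection is known to need a sample size polynomial in the size of the data alphabet $\mathcal X$, and hence exponential in the dimension. We show that this obstruction is governed by the entropy that the trigger erases, and we find its exact critical value. If clean and backdoored samples are at total variation distance at least $1-\beta$, this value is Vajda's function $V(\beta)\approx\log(1/\beta)$. Above it, detection at poisoning rate $\gamma$ takes $\Theta(\sqrt{|\mathcal X|}/\gamma^2)$ samples, even if the trigger may only flip one bit. Below it, the alphabet size plays no role. For every sufficiently large symmetric set $S$ of allowed perturbations, the optimal sample size is $\Theta(\omega(S)^2/\gamma^2)$, where $\omega(S)\le\log|\mathcal X|$ measures the growth of the iterated sumsets of $S$. A likelihood statistic that does not depend on the trigger attains this rate. For small $\gamma$, the same dichotomy gives the number of clean samples needed to audit an accurately trained generative model.

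## 1 INTRODUCTION

Machine Learning (ML) models are routinely trained on data that their users cannot vouch for. In a backdoor attack [10], an adversary applies a *trigger* to a fraction $\gamma$ of the training samples, so that the trained model misbehaves on triggered inputs. A defender would like to notice this without having to guess the trigger.

Pichler et al. [17] formulated this task as a hypothesis test and proved a no-free-lunch theorem. Even a defender who knows the clean distribution needs on the order of $\sqrt{|\mathcal X|}$ training samples. For CIFAR10, their bound is $10^{3697}$. They concluded that detectors must be adversary-aware, or rest on assumptions about the data or the attack. They did not determine which assumptions are needed.

Their attack squeezes the clean distribution onto a small random set, and so it destroys information. Many triggers do not. Adding a fixed pattern, permuting pixels and applying a keyed invertible map are all lossless. This raises four questions. *First*, how much must a trigger erase in order to hide? *Second*, what does detection cost when it erases less? *Third*, can the defender work from the trained model and a few clean samples? And *finally*, is knowledge of the adversary really what the defender lacks?

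**Contributions.** We answer these questions for arbitrary clean distributions and symmetric, translation-invariant perturbation budgets.

1. *A sharp threshold:* The sample complexity jumps when the erased entropy crosses $V(\beta)$ (Theorem 1). On $d$-bit data with $\beta=0.001$, all triggers that erase eight bits are caught with $O(d^2/\gamma^2)$ samples, while ten bits force $2^{\Omega(d)}$ samples.
2. *Optimal rates for every budget:* Below the threshold, the rate is $\omega(S)^2/\gamma^2$, also on infinite alphabets. For unrestricted perturbations we find the leading constant (Theorem 4). To our knowledge, the only case understood before was $\gamma=1$ with unrestricted permutations, due to Canonne and Wimmer [3].
3. *Detection from the model:* An accurate generative model can be audited with no access to the training data, the clean distribution or the trigger (Theorem 3).
4. *The role of awareness:* Knowing the attack is neither necessary nor sufficient (Proposition 1). Moreover, identifying the backdoored samples can be exponentially harder than detecting their presence (Corollary 1).

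## 2 THEORETICAL FORMULATION AND RESULTS

Logarithms are natural. We write $H$ for entropy and $H_2$ for binary entropy. Proofs are in Appendix A.

### 2.1 Formulating Detection of Triggers with Bounded Erasure

**Data.** We follow [17]. Clean samples have law $P_0$, backdoored samples have law $P_b$, and $P_1=(1-\gamma)P_0+\gamma P_b$. For a uniform bit $J$, the training set is $\mathcal D\sim P_J^N$ and the trained model is $\mathcal A(\mathcal D)$. The defender may hold independent clean samples $\mathcal D'\sim P_0^M$. A sample includes its label, if it has one.

**Perturbations.** The alphabet $\mathcal X$ is a finite or countable abelian group, such as $\mathbb Z_{256}^d$ or $\mathbb Z^d$. A *budget* is a set $S\subseteq\mathcal X$ with $0\in S=-S$. The choice $S=\mathcal X$ imposes no restriction, so every countable alphabet is covered.

**Definition 1.** For $\beta\in(0,1)$ and $h\ge0$, the class $\mathcal P(S,\beta,h)$ consists of the pairs $(P_0,P_b)$ with $H(P_0)<\infty$ such that

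1. some possibly randomized trigger turns $X\sim P_0$ into $Y\sim P_b$ with $Y-X\in S$;
2. $\mathrm{TV}(P_0,P_b)\ge1-\beta$;
3. $H(P_0)-H(P_b)\le h$.

The second condition is the separation used in [17]. For a deterministic trigger, the erased entropy $H(P_0)-H(P_b)$ equals $H(X\mid Y)$. It vanishes for injective triggers and is at most $\log k$ for $k$-to-one triggers. Overwriting a label that is a function of the input erases nothing.

**Detectors.** A possibly randomized detector is *$\alpha$-error* if it guesses $J$ with error probability at most $\alpha$ for every pair in the class. As in [17], it is of Type 0 if it sees $(\mathcal A(\mathcal D),\mathcal D')$, of Type 1 if it sees $(\mathcal D,\mathcal D')$, and of Type 2 if it sees $(\mathcal D,P_0)$. We add the *model detector*, which sees $(P_J,\mathcal D')$. This is Type 0 detection for a generative model that has learned its training distribution exactly.

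**Definition 2.** For the class $\mathcal P(S,\beta,h)$, let $N^*$ be the least $N$ that admits an $\alpha$-error Type 2 detector. Let $M^*$ be the least $M$ that admits an $\alpha$-error model detector. Either may be infinite.

*Remark 1.* One can simulate $\mathcal D'$ from $P_0$, and $\mathcal D$ from $P_J$. Hence every $\alpha$-error detector of Type 0 or 1 needs both $N\ge N^*$ and $M\ge M^*$, whatever the training algorithm.

### 2.2 (In)feasibility of Model Backdoor Detection

Two quantities determine the answer. The first is Vajda's function [19, 7],
$$V(\beta)=\inf\{\mathrm{KL}(P\|Q):\mathrm{TV}(P,Q)\ge1-\beta\}.$$
For $\beta\in(0,1)$ it is positive and within one bit of $\log(1/\beta)$ (Lemma 4). For the second, let $S^{(R)}$ be the set of sums of $R$ elements of $S$, with $S^{(0)}=\{0\}$. For $t>0$, put
$$\omega_t(S)=\sup_{R\ge0}\big(\log|S^{(R)}|-tR\big),\qquad \omega(S)=\omega_1(S).$$
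Clearly $\log|S|-1\le\omega(S)\le\log|\mathcal X|$. Since $|S^{(R)}|\le(R+1)^{|S|}$, the quantity $\omega(S)$ is also bounded above by a function of $|S|$. It is finite exactly when $S$ is finite.

**Theorem 1.** *Fix $\alpha\in(0,\frac14)$, $\beta\in(0,1)$ and $h\ge0$ with $h\ne V(\beta)$. There are $c,C>0$, depending only on $(\alpha,\beta,h)$, such that for all $\mathcal X$, $S$ and $\gamma\in(0,1]$ with $\omega(S)\ge C\log(2/\gamma)$,*
$$c\,\frac{\Lambda}{\gamma^2}\le N^*\le C\,\frac{\Lambda}{\gamma^2},\qquad\text{where}\quad \Lambda=\begin{cases}\omega(S)^2&\text{if }h<V(\beta),\\ \sqrt{|\mathcal X|}&\text{if }h>V(\beta).\end{cases}$$
*If moreover $\gamma\le c$, the same bounds hold for $M^*$.*

Thus only the budget matters below the threshold, and only the alphabet matters above it. Table 1 evaluates $\omega(S)$ for common budgets.

| Budget | $\mathcal X$ | Order of $\omega(S)$ |
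|---|---|---|
| Unrestricted | $\mathbb Z_{256}^d$ | $d$ |
| $\ell_\infty$ ball of integer radius $a\ge1$ | $\mathbb Z^d$ | $d\log(2ad+1)$ |
| Change any one coordinate by $\pm1$ | $\mathbb Z^d$ | $d$ |
| Any change to $p$ fixed coordinates | $\mathbb Z_{256}^d$ | $p$ |

*Table 1: Changing one freely chosen coordinate is as hard to detect as an unrestricted change, up to constants.*

#### 2.2.1 Impossibility

Both lower bounds hold against restricted attackers.

**Theorem 2.** *In the setting of Theorem 1, the following lower bounds hold for $N^*$, and also for $M^*$ if $\gamma\le c$.*

*(a) At least $c\,\omega(S)^2/\gamma^2$ samples are needed, even if the trigger must be a permutation of $\mathcal X$ that is its own inverse.*

*(b) If $h>V(\beta)$, at least $c\sqrt{|\mathcal X|}/\gamma^2$ samples are needed. Here the condition on $\omega(S)$ can be replaced by $|S|\ge C$. If $h\ge\log(2/\beta)$, the trigger can be taken deterministic.*

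For (a), fast growth of the sumsets forces all small sets to expand. The Cayley graph of $S$ then contains a branching tree of depth about $\omega(S)$. The attacker pushes most samples one step down this tree along secret edges. This changes the distribution almost completely, but barely changes the distribution of the depth.

#### Illustrative Example

**Data distribution.** Let $P_0$ be uniform on $\{0,1\}^d$ with $d$ large, and let $\beta=0.001$.

**Backdoor.** Index the first $1024$ bits by $\mathbb F_2^{10}$. The *color* of a sample is the sum of the indices at which these bits equal one. Any color can be reached by flipping one bit. The attacker sets the color to a secret random function of the remaining bits. This erases ten bits, and the proof of Theorem 2(b) shows that detection needs $\Omega(2^{d/2}/\gamma^2)$ samples.

**Backdoor detector.** In contrast, $V(0.001)$ exceeds $8.9$ bits. Every trigger that achieves the same separation and erases at most eight bits is therefore detected with $O(d^2/\gamma^2)$ samples. This holds for every $P_0$, however many bits the trigger changes.

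#### 2.2.2 Achievability

Let $S$ be finite and let $\langle S\rangle$ be the group it generates. For $v\in\langle S\rangle$, put $|v|=\min\{R:v\in S^{(R)}\}$. Fix $\eta\in(0,1)$ and $t>0$; we also allow $t=0$ if $\langle S\rangle$ is finite. For a distribution $Q$, define
$$Z=\sum_{v\in\langle S\rangle}e^{-t|v|},\qquad Q^*(x)=\sum_{v\in\langle S\rangle}e^{-t|v|}Q(x-v),\qquad \tilde Q=(1-\eta)Q+\eta\,\frac{Q^*}{Z}.$$
The *score* compares the likelihood of the neighborhood of a sample with the likelihood of the sample itself:
$$\varphi_Q(x)=\log\frac{Q^*(x)}{\tilde Q(x)}.$$
Put $B=\log(Z/\eta)$, and set $\varphi_Q=B$ where $Q^*=0$. Since $\eta Q^*/Z\le\tilde Q\le Q^*$, we have $0\le\varphi_Q\le B$. For $S=\mathcal X$ and $t=0$, the score is a smoothed negative log-likelihood.

**Lemma 1.** *If $(P_0,P_b)\in\mathcal P(S,\beta,h)$ and $\mathrm{KL}(P_0\|Q)\le\varepsilon$, then*
$$\mathbb E_{P_b}\varphi_Q-\mathbb E_{P_0}\varphi_Q\ \ge\ \Delta_\varepsilon:=V\big(\beta+\eta+\sqrt{\varepsilon/2}\big)-h-t-\varepsilon+\log(1-\eta).$$

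Below the threshold, all attacks therefore move the same bounded statistic in the same direction.

**Theorem 3.** *(a) Suppose $\Delta_0>0$. Report a backdoor if the mean of $\varphi_{P_0}$ over $\mathcal D$ exceeds $\mathbb E_{P_0}\varphi_{P_0}$ by at least $\gamma\Delta_0/2$. This Type 2 detector errs with probability at most*
$$\exp\big(-N\gamma^2\Delta_0^2/(2B^2)\big).$$

*(b) Let $\gamma<1$, $\delta\ge0$ and $\varepsilon=(\delta+H_2(\gamma))/(1-\gamma)$. Suppose $\Delta_\varepsilon>0$ and $\delta\le\gamma^2\Delta_\varepsilon^2/(8B^2)$. Let the trained model be a distribution $Q$. Report a backdoor if $\mathbb E_Q\varphi_Q$ exceeds the mean of $\varphi_Q$ over $\mathcal D'$ by at least $\gamma\Delta_\varepsilon/2$. Conditionally on any $(J,Q)$ with $\mathrm{KL}(P_J\|Q)\le\delta$, this Type 0 detector errs with probability at most*
$$\exp\big(-M\gamma^2\Delta_\varepsilon^2/(8B^2)\big).$$

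Part (b) says that an accurately trained backdoored model finds its own samples more surprising than clean data. Table 2 evaluates part (a). The values remain large, but they grow only quadratically with the dimension.

| Dataset | Arbitrary $P_b$ [17] | Lossless triggers |
|---|---|---|
| ImageNet | $N\ge10^{181252}$ | $N^*\le8.6\cdot10^{10}/\gamma^2$ |
| CIFAR10 | $N\ge10^{3697}$ | $N^*\le3.6\cdot10^{7}/\gamma^2$ |
| MNIST | $N\ge10^{942}$ | $N^*\le2.4\cdot10^{6}/\gamma^2$ |
| B/W MNIST | $N\ge10^{116}$ | $N^*\le3.8\cdot10^{4}/\gamma^2$ |

*Table 2: Type 2 detection with $\alpha=0.1$, $\beta=0.001$ and $S=\mathcal X$. The last column uses $h=t=0$ and $\eta=10^{-4}$, so that $\Delta_0\ge6.11$.*

For unrestricted perturbations, this detector also attains the optimal constant. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Fix $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\gamma\in(0,1]$ and $0\le h<V(\beta)$. For finite $S=\mathcal X$ with $|\mathcal X|\to\infty$,*
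$$N^*=(1+o(1))\left(\frac{\Phi^{-1}(1-\alpha)\,\log|\mathcal X|}{\gamma\,(V(\beta)-h)}\right)^2 .$$

#### 2.2.3 Connections to Adversary-Awareness

Theorem 3 shows that the defender need not know the trigger. Conversely, knowing its form, or even the trigger itself, need not suffice.

**Proposition 1.** *Let $\alpha\in(0,\frac12)$, $\beta\in(0,1)$ and $\gamma\in(0,1]$.*

*(a) Restrict the triggers to $x\mapsto x+s$ with a fixed unknown $s\in S$. An $\alpha$-error Type 2 detector exists for some finite $N$ if and only if $S$ is finite.*

*(b) Let $\mathcal X=\{0,1\}^d$, and let the trigger be known to flip the last bit. Every $\alpha$-error Type 1 detector needs $(M+N)^2\ge(1-2\alpha)|\mathcal X|$.*

By (a), adding an arbitrarily small unknown constant to one rational-valued feature is undetectable for worst-case data. By (b), the likelihoods used in Theorem 3 cannot be replaced by a polylogarithmic number of samples.

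### 2.3 Separating Model and Sample Backdoor Detection

In sample backdoor detection [17], the defender also receives a test sample and must decide whether it is triggered. Suppose the training set is known to be backdoored, and the test sample is drawn from $P_0$ or $P_b$ with equal probability. The construction behind Theorem 2(a) gives the following.

**Corollary 1.** *Fix $\alpha\in(0,\frac12)$ and $\beta\in(0,1)$. For all sufficiently large finite $\mathcal X$, an $\alpha$-error Type 2 sample detector for $\mathcal P(\mathcal X,\beta,0)$ needs $N\ge c|\mathcal X|$, where $c>0$ depends only on $(\alpha,\beta)$.*

For the same class, $O(\log^2|\mathcal X|/\gamma^2)$ samples reveal that a backdoor is present.

## 3 RELATED WORKS

**Theory of backdoors.** Our framework comes from [17]. The attack constructed there erases at least $\log(1/\beta)\ge V(\beta)$, in agreement with Theorem 1. Other work relates backdoors to excess capacity [13], shows that they can be indistinguishable from natural features [12], or hides them cryptographically when the attacker controls training [9]. Our upper bounds place no computational limit on the attacker.

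**Distribution testing.** Unrestricted identity testing takes order $\sqrt{|\mathcal X|}$ samples [15, 20]. We use the upper bound of [20] above the threshold, and the second moment computation in Theorem 2(b) follows [15].

The closest earlier work is by Canonne and Wimmer [3]. They show that testing a known distribution against its permutations at small constant distance takes $\Theta(\log^2|\mathcal X|)$ samples. Their lower bound swaps mass along a cascade of geometrically growing buckets, and Theorem 2(a) uses this idea. The entropy threshold, the characterization by $\omega(S)$, the results for model detectors and the constant in Theorem 4 have no counterpart there.

**Likelihood-based detection.** For $S=\mathcal X$, our statistic is a smoothed, one-sided version of the typicality test [14]. Caterini and Loaiza-Ganem [4] observed that an entropy deficit can offset a divergence in the mean log-likelihood, and Lemma 1 starts from the same decomposition. Theorem 1 shows that, in the worst case, every other test breaks down at the same point as this one. Ratios against a perturbed background model appear in [18], and the gap between a model's entropy and its cross-entropy is studied in [1]. Proposition 1(b) is a standard no-free-lunch argument, in the spirit of [6].

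**Other techniques.** The one-bit color change is the matrix embedding used in steganography [21]. Hiding behind a secret function of the sample is also a steganographic idea [11]. We use Plünnecke's inequality [16], the tree embedding argument of Friedman and Pippenger [8], and the exchange argument of Eisenbrand and Shmonin [5].

## 4 CONCLUSIONS

Given likelihoods, the cost of universal backdoor detection is decided by whether the trigger can erase more than $V(\beta)$ nats. We determined the optimal sample size on both sides of this threshold.

Several limitations remain. The critical case $h=V(\beta)$ is open, and for deterministic triggers we locate the threshold only to within two bits. The positive results require the clean likelihood or an accurate generative model, so they do not cover a defender who holds only a classifier. Finally, we count samples and do not address the cost of computing $Q^*$.

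## A Proofs

The proofs use Lemmas 2–6 from Appendix B.

### Proof of Theorem 1

The lower bounds are Theorem 2. For the upper bounds we may assume $\Lambda<\infty$.

Let $h<V(\beta)$. By continuity of $V$, choose $\eta,t,\varepsilon_0\in(0,1)$, depending only on $(\beta,h)$, such that $\Delta_\varepsilon\ge(V(\beta)-h)/2$ for all $\varepsilon\le\varepsilon_0$. We have
$$Z\le\sum_{R\ge0}|S^{(R)}|e^{-tR}\le\frac{e^{\omega_{t/2}(S)}}{1-e^{-t/2}},$$
so Lemma 5(b) gives $B=O(1+\omega(S))$. Theorem 3(a) now bounds $N^*$. Theorem 3(b) with $\delta=0$ bounds $M^*$, provided $\gamma$ is so small that $H_2(\gamma)/(1-\gamma)\le\varepsilon_0$.

Let $h>V(\beta)$. By [20] and a majority vote, $O(\sqrt{|\mathcal X|}\,\tau^{-2}\log(1/\alpha))$ samples distinguish any known distribution from all distributions at total variation distance at least $\tau$, with both error probabilities at most $\alpha$. Since $\mathrm{TV}(P_0,P_1)\ge\gamma(1-\beta)$, we apply this with $\tau=\gamma(1-\beta)$. The known distribution is $P_0$ for $N^*$ and $P_J$ for $M^*$. ∎

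### Proof of Theorem 2(a)

It suffices to treat finite $S$, since an infinite budget contains finite budgets with arbitrarily large $\omega$.

**Step 1: a tree.** Put $r=\lceil4/\beta\rceil\ge5$, $t=\log(r+1)$ and
$$L=\left\lfloor\frac{\omega_t(S)-2}{3\log r}\right\rfloor.$$
By Lemma 5(b), $L\ge c'\omega(S)$ once $\omega(S)$ is large, where $c'>0$ depends only on $\beta$. By choosing $C$, we can thus make $L$ exceed any prescribed multiple of $\log(2/\gamma)$.

Plünnecke's inequality [16] states that if $A$ is finite and nonempty and $|A+S|\le\lambda|A|$, then $|S^{(R)}|\le\lambda^R|A|$ for all $R$. For $\lambda=r+1$, the conclusion gives $\log|A|\ge\omega_t(S)>\log(2r^{3L})$. Hence every $A$ with $|A|\le2r^{3L}$ satisfies $|A+S|\ge(r+1)|A|$. By Lemma 6, $\mathcal X$ contains a complete $r$-ary tree of depth $3L-2$ in which adjacent vertices differ by an element of $S$.

Delete the vertices of depth less than $L$. This leaves $r^L$ disjoint trees, whose levels we number $j=1,\dots,2L-1$. Put
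$$v_j=\min(j,2L-j),\qquad W=\sum_{j=1}^{2L-1}v_j^2\ge\frac{2L^3}{3}.$$
Let $Q$ spread mass $v_j^2/W$ uniformly over level $j$ of this forest.

**Step 2: the trigger.** For $j=1,\dots,2L-2$ in turn, match each vertex of level $j$ that is not matched to its parent with an independent, uniformly random child. Let $T$ swap matched pairs and fix the rest of $\mathcal X$. Then $T$ is its own inverse and $T(x)-x\in S$. Write $P^T=Q\circ T$ for the image of $Q$ under $T$.

Let $A$ be the set of vertices matched to a child. The set $T(A)$ occupies at most a fraction $1/r$ of each level, so $P^T(A)=Q(T(A))\le1/r$. Every vertex outside the last level lies in $A\cup T(A)$, so $Q(A)\ge1-1/r-1/W$. Thus, for large $L$ and every outcome of $T$,
$$\mathrm{TV}(Q,P^T)\ge1-2/r-1/W\ge1-\beta. \tag{1}$$
The two distributions have equal entropy, so $(Q,P^T)\in\mathcal P(S,\beta,0)$.

**Step 3: the average attack is close to $Q$.** By symmetry, $\bar P=\mathbb E P^T$ is uniform within each level. Let $w_j$ be the fraction of level $j$ that lies in $A$. These fractions are not random: $w_1=1$, and $w_j=1-w_{j-1}/r$ for $2\le j\le2L-2$. In this range, $|w_j-w_{j-1}|=r^{1-j}$.

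The net mass moved from level $j$ to level $j+1$ is $F_j/W$, where
$$F_j=w_jg_j,\qquad g_j=v_j^2-v_{j+1}^2/r\in[0,v_j^2]\qquad(1\le j\le 2L-2),$$
and $F_0=F_{2L-1}=0$. For $2\le j\le2L-2$,
$$|F_j-F_{j-1}|\le|g_j-g_{j-1}|+r^{1-j}g_j\le(2v_j+1)(1+1/r)+v_j\le5v_j,$$
where we used $v_j\le j\le r^{j-1}$. The bound $5v_j$ also holds for $j=1$ and $j=2L-1$, because $F_1\le1$ and $F_{2L-2}\le4$. Therefore
$$\chi^2(\bar P\|Q)=\sum_{j=1}^{2L-1}\frac{(F_j-F_{j-1})^2}{Wv_j^2}\le\frac{50L}{W}\le\frac{75}{L^2}. \tag{2}$$

**Step 4: indistinguishability.** Write $Q_\kappa^T=Q+\kappa(P^T-Q)$. For $N^*$, use the pairs $(Q,P^T)$. The backdoored training distribution is $Q^T_\kappa$ with $\kappa=\gamma$.

For $M^*$, assume $\gamma\le1/(8r)$ and put $\kappa=-\gamma/(1-2\gamma)$. The $Q$-masses of adjacent vertices differ by a factor of at most $4r$. Hence $P^T\le4rQ$, and $Q_\kappa^T$ is a probability distribution. Take it as the clean distribution. Its image under $T$ is $Q^T_{1-\kappa}$, at distance $(1-2\kappa)\mathrm{TV}(Q,P^T)\ge1-\beta$. Since $(1-\gamma)\kappa+\gamma(1-\kappa)=0$, the backdoored training distribution is exactly $Q$.

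In both cases $|\kappa|\le2\gamma$. Let $n$ be the sample size of an $\alpha$-error detector. We apply Lemma 2, then Lemma 3 with the trees as blocks, and then Pinsker's inequality with $\mathrm{KL}\le\chi^2$ and (2):
$$1-4\alpha\le\mathrm{TV}\big(Q^n,\mathbb E(Q_\kappa^T)^n\big)\le\frac{n^2}{r^L}+\sqrt{\frac{75n\kappa^2}{2L^2}}\le\frac{n^2}{r^L}+\frac{13\gamma\sqrt n}{L}.$$
Suppose $n\le\big((1-4\alpha)L/(39\gamma)\big)^2$. Then the last term is at most $(1-4\alpha)/3$. The other term is at most $L^4\gamma^{-4}5^{-L}$, which is also at most $(1-4\alpha)/3$ when $C$ is large. This is a contradiction. Since $L\ge c'\omega(S)$, the claim follows. ∎

### Proof of Theorem 2(b)

By Lemma 4, there are $k=2^m\ge2$ and a distribution $\nu$ on $\mathbb F_2^m$ with $\mathrm{TV}(\nu,U)\ge1-\beta$ and $\mathrm{KL}(\nu\|U)\le h$, where $U$ is uniform. If $h\ge\log(2/\beta)$, take $k\in[1/\beta,2/\beta)$ and let $\nu$ be a point mass. The trigger below is then deterministic.

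**Blocks.** Assume $|S|\ge3^k$. By Lemma 5(a), there are elements $s_v\in S$, indexed by $v\in\mathbb F_2^m$, with distinct subset sums. These sums form a cube $G$ with $|G-G|\le3^k$. If $\mathcal X$ is finite, a maximal family of disjoint translates $x_i+G$ has $K\ge|\mathcal X|/3^k$ members, because the sets $x_i+G-G$ cover $\mathcal X$. If $\mathcal X$ is infinite, $K$ can be arbitrarily large.

Let $Q$ be uniform on the union of these blocks. Give the point $x=x_i+\sum_vb_vs_v$, with $b_v\in\{0,1\}$, the color $\mathrm{col}(x)=\sum_vb_vv$. Flipping $b_v$ changes $x$ by $\pm s_v\in S$ and adds $v$ to its color. Thus every point has exactly one cube neighbor of each color, and the colors are equally frequent in each block.

**The trigger.** Draw independent uniform keys $u_1,\dots,u_K\in\mathbb F_2^m$. Given a sample in block $i$, draw $a\sim\nu$ and move to the neighbor of color $a+u_i$. For $x$ in block $i$, define
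$$f_u(x)=k\,\nu(\mathrm{col}(x)+u_i)-1,\qquad Q^u_\kappa=(1+\kappa f_u)Q.$$
The function $f_u$ sums to zero over the neighbors of any point $y$ of block $i$. Each of these neighbors moves to $y$ with probability $\nu(\mathrm{col}(y)+u_i)$. Hence the trigger maps every distribution $Q^u_\kappa$ to $Q^u_1$.

If $\kappa\le0$ and $Q_\kappa^u\ge0$, then
$$\mathrm{TV}(Q^u_\kappa,Q^u_1)=(1-\kappa)\mathrm{TV}(\nu,U)\ge1-\beta,$$
$$H(Q^u_\kappa)-H(Q^u_1)\le H(Q)-H(Q_1^u)=\mathrm{KL}(\nu\|U)\le h.$$
So $(Q^u_\kappa,Q^u_1)\in\mathcal P(S,\beta,h)$.

For $N^*$, use the pairs $(Q,Q_1^u)$, whose mixture is $Q^u_\kappa$ with $\kappa=\gamma$. For $M^*$, assume $\gamma\le1/k$ and use the pairs $(Q^u_\kappa,Q^u_1)$ with $\kappa=-\gamma/(1-\gamma)$. Then $Q_\kappa^u\ge0$ and the mixture is $Q$. In both cases $|\kappa|\le2\gamma$, and Lemma 2 requires $\mathrm{TV}(Q^n,\mathbb E(Q_\kappa^u)^n)\ge1-4\alpha$.

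**Second moment.** Let $u'$ be an independent copy of $u$, and put $\xi_i=k\sum_a\nu(a+u_i)\nu(a+u_i')-1$. These variables are independent, have mean zero and lie in $[-1,k-1]$. By Hoeffding's lemma,
$$1+\chi^2\big(\mathbb E(Q^u_\kappa)^n\,\|\,Q^n\big)=\mathbb E\Big(1+\frac{\kappa^2}{K}\sum_i\xi_i\Big)^n\le\mathbb E\exp\Big(\frac{n\kappa^2}{K}\sum_i\xi_i\Big)\le\exp\Big(\frac{n^2\kappa^4k^2}{8K}\Big).$$
The base of the $n$-th power is nonnegative, since it is an inner product of two densities. As $\chi^2\ge4\mathrm{TV}^2$, we obtain $n\ge c_\alpha\sqrt K/(k\gamma^2)$ with $c_\alpha>0$. Finally, $k$ depends only on $(\beta,h)$. ∎

### Proof of Lemma 1

For $s\in S$ we have $|v+s|\le|v|+1$, so $Q^*(x+s)\ge e^{-t}Q^*(x)$. Let $(X,Y)$ be as in Definition 1. Almost surely $Q(X)>0$, and hence
$$\varphi_Q(Y)-\varphi_Q(X)\ge-t+\log\frac1{\tilde Q(Y)}-\log\frac1{\tilde Q(X)}. \tag{3}$$
Since $\tilde Q\ge(1-\eta)Q$,
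$$\mathbb E\log\frac1{\tilde Q(X)}\le H(P_0)+\varepsilon-\log(1-\eta)<\infty.$$
Pinsker's inequality gives $\mathrm{TV}(P_0,\tilde Q)\le\sqrt{\varepsilon/2}+\eta$. By the triangle inequality and the definition of $V$,
$$\mathbb E\log\frac1{\tilde Q(Y)}=H(P_b)+\mathrm{KL}(P_b\|\tilde Q)\ge H(P_0)-h+V\big(\beta+\eta+\sqrt{\varepsilon/2}\big).$$
Taking expectations in (3) proves the claim. ∎

### Proof of Theorem 3

(a) By Lemma 1, the mean of $\varphi_{P_0}$ under $P_1$ exceeds its mean under $P_0$ by at least $\gamma\Delta_0$. Under either hypothesis, an error requires a one-sided deviation of at least $\gamma\Delta_0/2$ in the average of $N$ independent variables in $[0,B]$. Hoeffding's inequality gives the bound.

(b) Condition on $(J,Q)$, which is independent of $\mathcal D'$. By Pinsker's inequality,
$$|\mathbb E_Q\varphi_Q-\mathbb E_{P_J}\varphi_Q|\le B\sqrt{\delta/2}\le\gamma\Delta_\varepsilon/4.$$
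If $J=0$, it follows that $\mathbb E_Q\varphi_Q-\mathbb E_{P_0}\varphi_Q\le\gamma\Delta_\varepsilon/4$. If $J=1$, then
$$\begin{aligned}(1-\gamma)\mathrm{KL}(P_0\|Q)+\gamma\mathrm{KL}(P_b\|Q)&=\mathrm{KL}(P_1\|Q)+(1-\gamma)\mathrm{KL}(P_0\|P_1)+\gamma\mathrm{KL}(P_b\|P_1)\\&\le\delta+H_2(\gamma).\end{aligned}$$
Thus $\mathrm{KL}(P_0\|Q)\le\varepsilon$, and Lemma 1 gives $\mathbb E_Q\varphi_Q-\mathbb E_{P_0}\varphi_Q\ge3\gamma\Delta_\varepsilon/4$. In both cases, an error requires a one-sided deviation of at least $\gamma\Delta_\varepsilon/4$ in the mean over $\mathcal D'$. Hoeffding's inequality again gives the bound. ∎

### Proof of Theorem 4

Put $\ell=\log|\mathcal X|$ and $\Delta=V(\beta)-h$. Fix $z>0$ and let $N=\lceil(z\ell/(\gamma\Delta))^2\rceil$. The minimax error is nonincreasing in $N$, so it suffices to show that it tends to $\Phi(-z)$.

**Upper bound.** Use the detector of Theorem 3(a) with $t=0$ and $\eta=1/\ell$. Then $B/\ell\to1$ and $\Delta_0\to\Delta$. Under either hypothesis, $\varphi_{P_0}/B$ lies in $[0,1]$ and has some variance $\sigma^2\le1/4$. An error requires its empirical mean to deviate in a specified direction by at least $(z/2+o(1))/\sqrt N$.

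Fix $\sigma_0>0$ with $4\sigma_0^2/z^2\le\Phi(-z)$. If $\sigma<\sigma_0$, Chebyshev's inequality bounds the error by $\Phi(-z)+o(1)$. If $\sigma\ge\sigma_0$, the Berry–Esseen theorem gives the same bound. Both estimates are uniform over the class.

**Lower bound.** Fix $\zeta>0$. By Lemma 4, choose $\nu$ on $\mathbb F_2^m$, with $k=2^m$, such that $\mathrm{TV}(\nu,U)>1-\beta$ and $\mathrm{KL}(\nu\|U)<V(\beta)+\zeta$. Take disjoint sets $\mathcal X_1,\mathcal X_2\subseteq\mathcal X$, made of $\lfloor e^{\sqrt\ell}\rfloor$ and $\lfloor|\mathcal X|/(2k)\rfloor$ blocks respectively. Each block has $k$ points, labeled by $\mathbb F_2^m$.

Let $P_0$ spread mass $1/2$ uniformly over each of the two sets. Put $\rho=(\Delta+2\zeta)/\ell$. Let $P_b$ give the sets masses $\frac12-\rho$ and $\frac12+\rho$, divided equally among their blocks. Within block $i$ it follows $\nu(\cdot+u_i)$, with independent uniform keys $u_i$. For large $\ell$, we have $\mathrm{TV}(P_0,P_b)\ge\mathrm{TV}(\nu,U)-\rho\ge1-\beta$ and
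$$H(P_0)-H(P_b)=\mathrm{KL}(\nu\|U)-\rho\log\frac{|\mathcal X_2|}{|\mathcal X_1|}+o(1)\le h-\zeta+o(1).$$
So these pairs belong to the class.

By Lemma 3, the law of the backdoored training set, averaged over the keys, is within $N^2/\lfloor e^{\sqrt\ell}\rfloor=o(1)$ of $(\mathbb EP_1)^N$. The distribution $\mathbb EP_1$ is uniform on each of the two sets and gives $\mathcal X_2$ mass $\frac12+\gamma\rho$. Up to $o(1)$, the detector must therefore distinguish coins of bias $\frac12$ and $\frac12+\gamma\rho$ from $N$ tosses. By the Neyman–Pearson lemma and the central limit theorem, the optimal error tends to $\Phi(-z(\Delta+2\zeta)/\Delta)$. Now let $\zeta\to0$. ∎

### Proof of Proposition 1

(a) Let $S$ be finite. For each shift $s$ that satisfies the separation condition, choose a set $A_s$ with $P_b(A_s)-P_0(A_s)\ge1-\beta$. Report a backdoor if some $A_s$ has empirical frequency at least $P_0(A_s)+\gamma(1-\beta)/2$. The error probability is at most $|S|e^{-N\gamma^2(1-\beta)^2/2}$.

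Let $S$ be infinite and fix $N$. By Lemma 5(a), for any $k$ there are $s_1,\dots,s_k\in S$ with distinct subset sums. Let $P_0$ be the law of $\sum_ib_is_i$, where the $b_i$ are independent Bernoulli variables with mean $p\le\beta/2$. Let $Q_i$ be $P_0$ conditioned on $b_i=1$. The shift of $P_0$ by $s_i$ is within distance $p$ of $Q_i$, and hence at distance at least $1-2p\ge1-\beta$ from $P_0$.

Under $P_0^N$, the likelihood ratios of the measures $((1-\gamma)P_0+\gamma Q_i)^N$ are independent across $i$, have mean one and are at most $p^{-N}$. Their average thus has variance at most $p^{-N}/k$. With $i$ uniform, Lemma 2 gives
$$1-2\alpha\le Np+\tfrac12\sqrt{p^{-N}/k}.$$
Letting $k\to\infty$ and then $p\to0$ contradicts $\alpha<\frac12$.

(b) Let $P_0$ be uniform on the graph of a uniformly random function $\{0,1\}^{d-1}\to\{0,1\}$. Then $\mathrm{TV}(P_0,P_b)=1$. Under both hypotheses, the prefixes of length $d-1$ of the $M+N$ samples are independent and uniform. When they are distinct, the last bits are also independent and uniform under both hypotheses. The prefixes collide with probability at most $(M+N)^2/|\mathcal X|$, so this quantity is at least $1-2\alpha$. ∎

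### Proof of Corollary 1

Let $r=\lceil4/\beta\rceil$, and fix $L\ge10/(1-2\alpha)$ large enough for (1). Since $S=\mathcal X$, we can place $K=\lfloor|\mathcal X|/r^{2L}\rfloor$ disjoint $r$-ary trees with $2L-1$ levels in $\mathcal X$. Define $Q$, $T$ and $\bar P$ on this forest as in the proof of Theorem 2(a). The estimates (1) and (2) do not depend on the number of trees.

Let $\mu=\mathbb E(Q_\gamma^T)^N$. With a clean test sample, the observation has law $\mu\otimes Q$. With a triggered test sample, it has law $\mathbb E[(Q^T_\gamma)^N\otimes P^T]$. The latter agrees with $\mu\otimes\bar P$ on all outcomes in which the tree of the test sample contains no training sample. The other outcomes have probability at most $N/K$. Hence
$$1-2\alpha\le\frac NK+\mathrm{TV}(Q,\bar P)\le\frac NK+\frac5L,$$
and so $N\ge(1-2\alpha)K/2$. ∎

## B Auxiliary Results

**Lemma 2 (Random attacks).** *Fix a class of pairs and a distribution $Q$, and let $u$ be random.*

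*(a) If every $(Q,P^u)$ is in the class, an $\alpha$-error Type 2 detector requires*
$$\mathrm{TV}\big(Q^N,\mathbb E((1-\gamma)Q+\gamma P^u)^N\big)\ge1-2\alpha.$$

*(b) Suppose $Q$ is the clean distribution of some pair in the class. If every $(P_0^u,P_b^u)$ is in the class and satisfies $(1-\gamma)P_0^u+\gamma P_b^u=Q$, an $\alpha$-error model detector requires*
$$\mathrm{TV}\big(Q^M,\mathbb E(P_0^u)^M\big)\ge1-4\alpha.$$

*Proof.* In (a), the two conditional error probabilities sum to at most $2\alpha$ for each $u$. Average over $u$. In (b), give the detector the model $Q$. It reports a backdoor with probability at most $2\alpha$ if $\mathcal D'\sim Q^M$, and with probability at least $1-2\alpha$ if $\mathcal D'\sim(P_0^u)^M$. Average over $u$. ∎

**Lemma 3 (Collisions).** *Let $P$ be a random distribution supported on fixed disjoint blocks. Suppose the block masses are nonrandom and at most $1/K$, and the restrictions of $P$ to the blocks are independent. Then $\mathrm{TV}(\mathbb E[P^n],(\mathbb EP)^n)\le n^2/K$.*

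*Proof.* By independence, the two measures agree on each tuple whose entries lie in distinct blocks. Under either measure, the remaining tuples have mass at most $\binom n2/K$. ∎

**Lemma 4 (Properties of $V$).** *The function $V$ is nonincreasing and continuous on $(0,\infty)$. For $\beta\in(0,1)$,*
$$\log\frac1{\beta(2-\beta)}\le V(\beta)\le\log\frac1\beta.$$
*For every $h>V(\beta)$ there are $m$ and a distribution $\nu$ on $\mathbb F_2^m$ with $\mathrm{TV}(\nu,U)>1-\beta$ and $\mathrm{KL}(\nu\|U)<h$.*

*Proof.* By data processing, $V(\beta)$ is the infimum of the binary divergence $\mathrm{kl}(p,q)$ over $p-q\ge1-\beta$. It is therefore nonincreasing and convex. The choice $(p,q)=(1,\beta)$ gives the upper bound, so $V$ is finite and hence continuous. The lower bound is the inequality $\mathrm{TV}^2\le1-e^{-\mathrm{KL}}$ of [2].

If $h>V(\beta)$, continuity gives $p,q$ with $p-q>1-\beta$ and $\mathrm{kl}(p,q)<h$. Necessarily $0<q<1$, so after a small perturbation we may take $q=j/2^m$. Let $\nu$ spread mass $p$ uniformly over $j$ points and mass $1-p$ uniformly over the rest. ∎

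Call a set *dissociated* if its subset sums are distinct.

**Lemma 5 (Growth of sumsets).** *(a) If $|S|\ge3^k$, then $S$ has a dissociated subset of size $k$.*

*(b) For $0<t'<t$ there is $C_{t',t}$ such that every finite budget, in every abelian group, satisfies*
$$\omega_t(S)\le\omega_{t'}(S)\le C_{t',t}\,(1+\omega_t(S)).$$

*Proof.* (a) We may assume that $S$ is finite. If $E\subseteq S$ is a maximal dissociated subset, every element of $S$ is a combination of $E$ with coefficients in $\{-1,0,1\}$. So $|S|\le3^{|E|}$.

(b) The first inequality is immediate. For the second, put $f(R)=\log|S^{(R)}|$, which is nondecreasing, and $w=\lceil1+\omega_t(S)\rceil$. Let $D$ be the largest size of a dissociated subset of $S$.

We first bound $D$. If $R=\lfloor De^{-t-1}\rfloor$ is positive, then
$$e^{(t+1)R}\le(D/R)^R\le\binom DR\le|S^{(R)}|\le e^{\omega_t(S)+tR}.$$
So $R\le\omega_t(S)$ in all cases, and $D\le e^{t+1}w$.

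Next we show that
$$f(2R)\le f(R)+f(D)\qquad\text{for all }R. \tag{4}$$
Let $x\in S^{(2R)}$. Among the nonnegative integer vectors $n$ with $x=\sum_{s\in S}n_ss$, choose the least one, ordering first by $\sum_sn_s$ and then lexicographically. Then $\sum_sn_s\le2R$.

The support of $n$ is dissociated. Otherwise it contains disjoint sets $A\ne A'$ with equal sums. Both vectors $n\pm(1_A-1_{A'})$ would then be nonnegative and represent $x$, and one of them would be smaller than $n$. Consequently,
$$x=2y+y',\qquad y=\sum_s\lfloor n_s/2\rfloor s\in S^{(R)},\qquad y'=\sum_{s:\,n_s\text{ odd}}s\in S^{(D)}.$$
Counting the pairs $(y,y')$ proves (4).

Put $a=1+te^{t+1}$. Since $f(R)\le\omega_t(S)+tR$, both $f(w)$ and $f(D)$ are at most $aw$. By (4), $f(2^jw)\le(j+1)aw$. For $R\le w$, we have $f(R)-t'R\le aw$. For $2^{j-1}w<R\le2^jw$ with $j\ge1$, we have
$$f(R)-t'R\le w\big(a(j+1)-t'2^{j-1}\big).$$
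The last factor is bounded above, uniformly in $j$, in terms of $(t',t)$ alone. ∎

The final lemma is a rooted form of the Friedman–Pippenger theorem [8]. We include their argument for completeness.

**Lemma 6 (Trees).** *Let $S$ be finite, and suppose $|A+S|\ge(r+1)|A|$ whenever $|A|\le2n$. Then every rooted tree with at most $n$ vertices and at most $r$ children per vertex embeds injectively in $\mathcal X$, with the children of $x$ placed in $x+S$.*

*Proof.* We embed one vertex at a time, starting from the root. Let $\Omega$ be the set of points used so far. For $x\in\mathcal X$, let $e(x)$ be $r$ minus the number of children already attached to $x$. In particular, $e(x)=r$ outside $\Omega$. For finite $A$, define
$$\sigma(A)=|(A+S)\setminus\Omega|-\sum_{x\in A}e(x).$$
This function is submodular, and $\sigma(A)\ge|A|-|\Omega|$ for $|A|\le2n$. We maintain the invariant that $\sigma(A)\ge0$ for all $|A|\le2n$. It holds when only the root is embedded.

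Call $A$ *tight* if $|A|\le2n$ and $\sigma(A)=0$. A tight set has size at most $|\Omega|\le n$. By submodularity and the invariant, the union of two tight sets is tight.

Suppose $x\in\Omega$ needs another child, so that $e(x)>0$. Let $A_x$ be the union of all tight sets that do not contain $x$. It is tight. There must be a point $y\in(x+S)\setminus\Omega$ outside $A_x+S$, since otherwise $\sigma(A_x\cup\{x\})=-e(x)<0$.

Attach $y$ to $x$. This changes $\sigma(A)$ by $1\{x\in A\}-1\{y\in A+S\}$. The invariant could fail only for a tight set $A$ with $x\notin A$ and $y\in A+S$, and the choice of $y$ excludes this. ∎
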